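# Protecting Rare Items without Knowing Which Are Rare: Local Differential Privacy with Frequency-Dependent Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item-oriented local differential privacy gives rarer items smaller privacy budgets. However, the frequencies that determine these budgets are the unknowns to be estimated. We study local protocols that must respect, on every dataset, budgets given as functions of the item counts. For one sensitive item and arbitrary budget functions, we prove that a single protocol, Escalating Randomized Response (ERR), is universally optimal. On exchangeable data, every private $r$-round protocol can be simulated, up to a small error, from the first $r$ rounds of ERR. The price is a small increase of the budgets, a shift of one in the counts, and a polynomial factor in $\delta$. For many items, a version of the theorem holds item by item. For nondecreasing budgets, negligible $\delta$ and a moderate-deviation condition, a scalar recursion bounds the locally minimax error on both sides. Away from jumps of the recursion, it gives the exact constant if almost all other users hold the neutral answer or have small absence budgets. We deduce a sharp threshold below which personalization gains nothing, and a strict hierarchy of rounds for estimating a single count.

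**Keywords:** Discrete distribution estimation · Local differential privacy · Frequency-dependent budgets · Randomized response

## 1 Introduction

In many applications of discrete distribution estimation, an answer is sensitive because few people give it. In a health survey, a rare diagnosis can single out a patient, while a common one says little about her. Local Differential Privacy (LDP) with a single budget must treat every answer as if it were the rarest.

Li, Zhu, Zhang and Xie [11] built Item-Oriented Personalized LDP (IPLDP) and its randomized response mechanism (IPRR) on this inverse relationship between sensitivity and population size. Their budgets are public and fixed before collection. In their experiments, the budgets are assigned by sorting the true counts.

A real collector does not have those counts. If it guesses them and a supposedly common item turns out to be rare, it exposes the people whom the rule was meant to protect. This leaves a basic question: **how much of the benefit of rarity-based budgets is available when nobody knows which items are rare?**

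We answer this question for interactive protocols with any number of rounds. Our protocol starts all users at the strictest budget. It then tests which counts remain plausible and lets the same users sharpen their earlier answers as far as all plausible counts permit. The main result is that no other use of interaction does better.

The contributions are as follows.

1. We define Frequency-Dependent LDP (FLDP) and prove that ERR satisfies it on every dataset, for any number of items and any budget functions (Theorem 1).
2. For one sensitive item and exchangeable data, ERR with slightly relaxed parameters simulates every FLDP protocol with the same number of rounds (Theorem 2). The statement is non-asymptotic and covers all bounded losses at once. For fixed budgets, universal optimality of randomized response is due to Kairouz, Oh and Viswanath [8].
3. For several items, we prove an item-by-item simulation theorem (Theorem 3). For nondecreasing budgets under a regularity condition, we derive upper and lower error bounds from one recursion (Theorem 4).
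4. In that regime, we locate a sharp threshold for any gain from personalization. For every fixed $r$, we also give a policy and a range of counts on which $r$ rounds incur squared error $\Omega(n^2/\ln^2 n)$, while $r+1$ rounds achieve $O(n)$.

Sections 2 and 3 give the background. Sections 4 and 5 present the privacy notion and the protocol. Section 6 states the optimality theorems, Section 7 applies them, and Section 8 concludes. The appendices contain the proofs.

## 2 Related Work

Budgets that vary across items appear in utility-optimized LDP [14], input-discriminative LDP [6], context-aware LDP [1] and IPLDP [11]. Yoon et al. [21] determined the exact estimation constant for the first of these. In all these models the budgets are fixed before the data are seen. With fixed budgets and binary data, one round of randomized response dominates every interactive protocol [8]. Round hierarchies are known for other tasks, such as pointer chasing [7]. With three or more values, no universally optimal LDP mechanism exists [22], which is why our result for several items is stated item by item.

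Privacy levels that depend on the dataset were studied with a trusted curator, under the names of crowd-blending privacy [4] and tailored or outlier privacy [12]. FLDP is tailored privacy imposed on a local transcript. Recent work adapts local privacy to the density of the data [10] or designs mechanisms from an estimated prior [5]. We know of no earlier universal optimality theorem for local protocols with data-dependent budgets.

Several tools are borrowed. Sharpening an answer without paying twice is known as multi-level perturbation or gradual release [9, 15, 19, 20]. Our plausibility test is a mixture confidence sequence [17, 18]. We represent protocols by random walks, a discrete Skorokhod embedding of a kind also used in information complexity [2]. Theorem 3 adapts the clones argument of [3].

## 3 Preliminaries

### 3.1 Problem Statement

There are $n$ users and a finite domain $\mathcal D=\mathcal D_S\cup\{\bot\}$. The neutral answer $\bot$ plays the role of "None" in a health survey. A dataset is $X\in\mathcal D^n$, and $c_x(X)$ is the number of users holding $x$. The collector wants to estimate these counts. When there is one sensitive item, we write it as $1$ and write $\bot$ as $0$.

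### 3.2 Local Protocols

An *$r$-round protocol* builds a public transcript. In each round the collector first publishes a random message. All users then publish messages simultaneously and independently. The law of a user's message depends only on her item and the transcript so far. All message sets are finite.

The same user may speak in every round. Private memory adds nothing, since a party can resample its memory from the conditional law given its input and the transcript. We write $P_X$ for the law of the transcript. We assume that the parties follow the protocol and see the same transcript.

### 3.3 Distribution Estimation Method

For budgets $g,h\in(0,\infty]$, binary randomized response $\mathrm{RR}(g,h)$ outputs $1$ with probability $a$ on input $1$ and $b$ on input $0$, where

$$a=\frac{1-e^{-h}}{1-e^{-g-h}},\qquad b=ae^{-g}. \tag{1}$$

Its two likelihood ratios are $e^g$ and $e^{-h}$. The case $g=h$ is the usual randomized response, and $h=\infty$ is Mangat's [13].

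Suppose the true count is $c$. The number $R$ of reported ones has variance

$$\sigma^2=c\,a(1-a)+(n-c)\,b(1-b).$$

The empirical estimate $(R-nb)/(a-b)$ is unbiased, with variance

$$V=\frac{\sigma^2}{(a-b)^2}=\frac{c}{(1-e^{-g})(e^h-1)}+\frac{n-c}{(e^g-1)(1-e^{-h})}. \tag{2}$$

This is nonincreasing in both budgets. It equals $n/(4\sinh^2(\varepsilon/2))$ when $g=h=\varepsilon$.

### 3.4 Utility Evaluation Method

Our main comparison is by simulation. Suppose a randomized map that does not see the data turns one protocol's transcript into another's, up to total variation distance $\beta$. Then the first protocol matches the second to within $\beta$ for every loss in $[0,1]$.

We also use the mean squared error (MSE) of each count. Summing over items and dividing by $n^2$ gives the $l_2$ loss of the estimated frequencies.

## 4 Frequency-Dependent LDP

### 4.1 Privacy Definition

A *policy* assigns to each $x\in\mathcal D_S$ two functions $g_x,h_x:\{0,\dots,n\}\to(0,\infty]$. The *presence budget* $g_x$ limits evidence that a user holds $x$. The *absence budget* $h_x$ limits evidence that she does not. We omit the subscript when $x$ is fixed.

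**Definition 1 ($(g,h,\delta)$-FLDP).** *Let $X$ and $X'$ differ only in that one user holds $x$ in $X$ and $\bot$ in $X'$. A protocol satisfies $(g,h,\delta)$-FLDP if, for all such $x,X,X'$ and all events $A$,*

$$P_X(A)\le e^{g_x(c_x(X))}P_{X'}(A)+\delta,\qquad P_{X'}(A)\le e^{h_x(c_x(X'))}P_X(A)+\delta. \tag{3}$$

*An infinite budget imposes no condition.*

Nondecreasing policies protect rare items more. The definition also allows other policies, such as protecting whichever of two answers is in the minority.

### 4.2 Relationship with LDP

With one sensitive item and $g=h\equiv\varepsilon$, Definition 1 is $(\varepsilon,\delta)$-LDP. With several items, suppose all absence budgets are at most $H$. Passing through $\bot$ shows that a holder of $x$ is protected against every alternative item, with budget $g_x(c_x)+H$ and additive term $(1+e^{g_x(c_x)})\delta$.

### 4.3 Comparison with IPLDP

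IPLDP attaches budgets to outputs. We work with the guarantee that its mechanism IPRR gives to inputs, namely $Q(y|x)\le e^{\varepsilon_x}Q(y|x')$ for all $y$ and $x'$. With $\bot$ non-sensitive, IPRR therefore satisfies FLDP with $g_x\equiv\varepsilon_x$, $h_x\equiv\infty$ and $\delta=0$. With one sensitive item it is $\mathrm{RR}(\varepsilon_x,\infty)$. The new demand in Definition 1 is that $\varepsilon_x$ must be correct for the actual count, whatever that count is.

## 5 Escalating Mechanisms and Distribution Estimation

### 5.1 Escalating Randomized Response

We begin with one sensitive item. Each user has a public *position* $\theta\in[0,1]$. Its odds $\theta/(1-\theta)$ are the likelihood ratio of her messages under inputs $1$ and $0$.

**Definition 2 ($(g,h,\delta)$-ERR).** *Let $0<\delta<1$. Start with all positions at $1/2$, with $\hat g_0=\hat h_0=0$ and $S_1=\{0,\dots,n\}$. Round $t$ has three steps.*

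1. *Set*
$$\hat g_t=\max\Big\{\hat g_{t-1},\min_{q\in S_t}g(q)\Big\},\qquad \hat h_t=\max\Big\{\hat h_{t-1},\min_{q\in S_t}h(q)\Big\}.$$
*Let $J_t=[u,v]$, where $u=1/(1+e^{\hat h_t})$ and $v=1/(1+e^{-\hat g_t})$.*

2. *A user at position $\theta$ moves to $v$ with probability*
$$\frac{\theta-u}{v-u}\cdot\frac v\theta\ \text{ on input }1,\qquad \frac{\theta-u}{v-u}\cdot\frac{1-v}{1-\theta}\ \text{ on input }0. \tag{4}$$
*Otherwise she moves to $u$. She publishes her new position.*

3. *Let $R_t$ be the number of users at $v$, and take $a,b$ from (1) with budgets $\hat g_t,\hat h_t$. Let $f_t(q)$ be the probability that the sum of independent $\mathrm{Bin}(q,a)$ and $\mathrm{Bin}(n-q,b)$ variables equals $R_t$. Set*
$$S_{t+1}=\Big\{q:\ f_t(q)>\frac{\delta}{n+1}\sum_{j=0}^n f_t(j)\Big\}. \tag{5}$$

The set $S_{t+1}$ of plausible counts is never empty. Once a round leaves both budgets unchanged, no position changes again.

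### 5.2 ERR with Several Items

For each $x\in\mathcal D_S$, run an independent copy of ERR on the bits $\mathbf 1[X_i=x]$ with policy $(g_x,h_x)$. The copies run in parallel and use the same $\delta$.

**Theorem 1.** *For every policy, domain and number of rounds, $(g,h,\delta)$-ERR satisfies $(g,h,\delta)$-FLDP.*

### 5.3 Empirical Estimation under ERR

After round $r$, the collector estimates each count by $(R_r-nb)/(a-b)$, clipped to $[0,n]$. Here $a,b$ are the parameters of that item's last round.

## 6 Utility Analysis

We first compare ERR with all other protocols and then compute its error. For $0<\eta\le1$, define the relaxed policy

$$g^+(q)=\max\{g(q),g(q+1)\}+\eta,\qquad h^+(q)=\max\{h(q-1),h(q)\}+\eta,$$

omitting terms whose arguments are out of range.

**Theorem 2 (Universal optimality for one sensitive item).** *Let $\Pi$ be any $r$-round $(g,h,\delta)$-FLDP protocol for one sensitive item. Let $g'\ge g^+$, $h'\ge h^+$ and $0<\delta'<1$. Let $T$ be the transcript of $r$ rounds of $(g',h',\delta')$-ERR. There is a randomized map $\Phi$ such that, for every exchangeable law of $X$,*

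$$d_{\rm TV}\big((X,\Phi(T)),\,(X,\Pi(X))\big)\le\frac{8(n+1)^4\,\delta}{\eta\,\delta'}. \tag{6}$$

The same $\Phi$ works for i.i.d. data with any unknown frequency. For example, take $\eta=n^{-2}$ and $\delta'=n^8\delta$, assuming $\delta<n^{-8}$. The error is then $O(n^{-2})$, and for negligible $\delta$ the quantity $\ln(1/\delta)$ changes only by a factor $1-o(1)$.

For several items, fix $x$ and the counts $c_z$ of all other sensitive items. Let $m=n-\sum_{z\ne x}c_z\ge1$ be the number of users who hold $x$ or $\bot$. For $0\le c\le m$, let $X^{(c)}$ be a uniformly random arrangement of the histogram in which $c$ of these users hold $x$. Let $H\in(0,\infty]$ satisfy $H\ge h_z(c_z-1)$ for every $z\ne x$ with $c_z\ge1$.

**Theorem 3 (Item-by-item simulation).** *Let $\Pi$ be any $r$-round $(g,h,\delta)$-FLDP protocol, and let*

$$M=m+\mathrm{Bin}(n-m,\,e^{-H-\eta}).$$

*Let $(g',h')$ be at least $(g_x^+,h_x^+)$ at counts below $m$ and infinite at the other counts. Let $0<\delta'<1$. Run $r$ rounds of one-item $(g',h',\delta')$-ERR on $M$ users, a uniformly random $c$ of whom hold the item. One randomized map, the same for all $c\le m$, turns $M$ and this transcript into $\Pi(X^{(c)})$ up to total variation distance $18(n+1)^6\delta/(\eta^2\delta')$.*

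Thus no protocol learns more about $c_x$ than ERR learns among $M$ users. The protocol of Section 5.2 runs ERR among $n$ users for all items simultaneously.

Now suppose the policy of $x$ is nondecreasing, and let $c$ be the true count. By *level $s$* we mean the budgets $(g(s),h(s))$. Write $\sigma^2(s)$ and $V(s)$ for the quantities of Section 3.3 at level $s$ and true count $c$. Then $V(0)$ is the variance at the strictest budgets, and $V(c)$ is the variance at the budgets that an oracle knowing the count would choose.

Put $L=\ln(1/\delta)$. For $\kappa>0$, define

$$s_1=0,\qquad s_{t+1}=\max\Big\{0,\Big\lceil c-\kappa\sqrt{2L\,V(s_t)}\Big\rceil\Big\},\qquad \mathcal V_r(\kappa)=V(s_r). \tag{7}$$

The levels $s_t$ are nondecreasing in $t$ and nonincreasing in $\kappa$. We let $n\to\infty$, and allow the policy, the counts, $\delta$ and $r$ to vary with $n$.

**Condition (R).** The functions $g,h$ are nondecreasing and at least $1/n$, with $g(0)=g(1)$ and $h(0)=h(1)$. Moreover $c\le n/2$, $\ln n=o(L)$, and $L=o(\min_{s\le c}\sigma^2(s))$.

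The last requirement holds for bounded $g=h$ if $L=o(n)$. It holds for bounded $g$ and $h=\infty$ if $L=o(ng(0))$.

**Theorem 4 (Error after $r$ rounds).** *Assume (R) and fix $\xi\in(0,1)$.*

*(a) On every dataset with $c_x=c$, the estimate of ERR satisfies*

$$\sqrt{\mathrm{MSE}}\le\sqrt{\mathcal V_r(1-\xi)}+2\sqrt{\mathcal V_r(1+\xi)-\mathcal V_r(1-\xi)}+o(1). \tag{8}$$

*In particular, $\mathrm{MSE}\le(5+o(1))\,\mathcal V_r(1+\xi)$.*

*(b) Fix $\varphi\in(0,1]$ and $0<\kappa<\sqrt\varphi$, and suppose that*

$$(m-c)+e^{-H}(n-m)\ge\varphi\,(n-c). \tag{9}$$

*There is a constant $K=K(\varphi,\xi)$ such that the following holds for large $n$. Take any window of $\lceil K\sqrt{\mathcal V_r(\kappa)}\rceil$ consecutive counts in $[0,m]$ that contains $c$. For every $r$-round $(g,h,\delta)$-FLDP protocol and every estimator, the MSE on $X^{(c')}$, averaged over $c'$ in the window, is at least $(\varphi-\xi)\,\mathcal V_r(\kappa)$.*

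Inequality (9) eventually holds for every $\varphi<1$ in three cases: $x$ is the only sensitive item, the other sensitive items have $o(n)$ holders, or $H\to0$. Suppose also that $\mathcal V_r$ has no jump at $1$, meaning

$$\lim_{\xi\to0}\limsup_{n\to\infty}\frac{\mathcal V_r(1+\xi)}{\mathcal V_r(1-\xi)}=1.$$

Then both bounds equal $(1+o(1))\mathcal V_r(1)$. The lower bound applies even to protocols designed for the given window, while ERR uses no knowledge of it.

The bounds also add over items, provided (R) holds uniformly. For the lower bound, draw the counts independently from their windows, assume their sum is always $o(n)$, and apply (b) to each item conditionally on the others. This gives the corresponding bounds on the $l_2$ loss over $\mathcal D_S$.

## 7 Evaluation

We evaluate recursion (7) analytically and report no simulations. Lower bounds are meant in the window sense of Theorem 4(b).

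### 7.1 The Threshold for Personalization

**Corollary 1.** *Assume (R), and assume that (9) eventually holds for every $\varphi<1$. Put $\Delta=\sqrt{2LV(0)}$ and fix $\xi\in(0,1)$.*

1. *If $r=1$ or $c\le(1-\xi)\Delta$, no FLDP protocol improves on $V(0)$ to leading order.*
2. *Suppose $c/\Delta\to\infty$, and $V(s)=(1+o(1))V(c)$ whenever $s=(1-o(1))c$. Then two rounds of ERR attain $(1+o(1))V(c)$.*
3. *Suppose the policy has one level below a cutoff $c_0\ge2$ and another from $c_0$ on. If $c-c_0\le(1-\xi)\Delta$, no number of rounds improves on $V(0)$ to leading order. If $c-c_0\ge(1+\xi)\Delta$, two rounds attain $(1+o(1))V(c)$.*

For example, let the budgets be symmetric, equal to $\varepsilon_0$ below frequency $p_0$ and to $\varepsilon_1$ above it. An item of frequency $p>p_0$ has the threshold

$$n^*=\frac{\ln(1/\delta)}{2\sinh^2(\varepsilon_0/2)\,(p-p_0)^2}.$$

As $n$ crosses $n^*$, the optimal error falls by the factor $\sinh^2(\varepsilon_1/2)/\sinh^2(\varepsilon_0/2)$. This is about $109$ for $\varepsilon_0=0.1$ and $\varepsilon_1=1$. The smallest budget determines where the threshold lies, but it has no effect on the leading error beyond it.

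### 7.2 The Value of Each Round

**Corollary 2.** *Fix $r\ge1$ and let $\delta=e^{-\ln^2n}$. There are a nondecreasing symmetric policy for one item, with $r+1$ budget values, and a window of counts with the following properties. Every $r$-round FLDP protocol has average MSE $\Omega(n^2/\ln^2n)$ on the window. With $r+1$ rounds, ERR has MSE $O(n)$ throughout the window.*

With fixed budgets, additional rounds are useless for binary data [8]. With frequency-dependent budgets, no fixed number of rounds suffices for all policies.

## 8 Conclusion

Budgets can be tied to rarity without knowing the frequencies. For one sensitive item and exchangeable data, ERR does this optimally for every policy, bounded loss and number of rounds, up to the slack in Theorem 2. For several items, the optimality is item by item and is asymptotically exact under the conditions given after Theorem 4.

Two limits remain. The simulation theorems are informative only when $\delta$ is below a fixed inverse polynomial in $n$. The privacy guarantee also relies on authentic reports, because forged reports could make a rare item look common.

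## A Frequency-Dependent LDP

### A.1 Protocols as Random Walks

Fix a finite grid in $[0,1]$ that contains $0$, $1/2$, $1$ and every position used in the argument at hand. Let $W$ be the law of the nearest-neighbour martingale walk on this grid, started at $1/2$ and absorbed at $0$ and $1$. From $\theta$ it is absorbed at $1$ with probability $\theta$. Let $W_e$ be $W$ conditioned on absorption at $e\in\{0,1\}$. Give each user $i$ an independent walk with law $W_{X_i}$.

For an initial segment ending at $\theta$, its $W_1$-probability is $2\theta$ times its $W$-probability, and its $W_0$-probability is $2(1-\theta)$ times its $W$-probability. Now let an adaptive rule that does not see $X$ read initial segments of the walks. Let $\omega$ record its coins and the segments, which end at $\theta_1,\dots,\theta_n$. Then

$$\Pr\nolimits_X(\omega)=w(\omega)\prod_i\theta_i^{X_i}(1-\theta_i)^{1-X_i}, \tag{10}$$

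where $w$ does not depend on $X$. Hence, given any function of $\omega$ that determines the final positions, the conditional law of $\omega$ does not depend on $X$.

Under $W$, a walk at $\theta\in[u,v]$ hits $v$ before $u$ with probability $(\theta-u)/(v-u)$. Conditioning gives (4). So round $t$ of ERR continues every walk until it reaches an endpoint of $J_t$. Likewise, $\mathrm{RR}(g,h)$ reports which endpoint of the corresponding interval is hit first.

**Lemma 1.** *Every one-item protocol can be run by a rule that reads the walks and does not see $X$. The positions are then functions of the transcript.*

*Proof.* Suppose a user at $\theta$ must send a message with law $Q(\cdot|X_i)$. Put

$$\pi(y)=\theta Q(y|1)+(1-\theta)Q(y|0),\qquad \theta_y=\theta Q(y|1)/\pi(y)$$

for messages with $\pi(y)>0$. Under $\pi$, the mean of $\theta_y$ is $\theta$. Hence $\pi$ is a mixture of laws with this mean, each supported on one message or on two messages with $\theta_y<\theta<\theta_{y'}$.

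Choose a component with fresh coins. In the first case, send its message. In the second, continue the walk until it hits $\theta_y$ or $\theta_{y'}$ and send the corresponding message. Under $W_1$, message $y$ has probability $\pi(y)\theta_y/\theta=Q(y|1)$. Under $W_0$, it has probability $\pi(y)(1-\theta_y)/(1-\theta)=Q(y|0)$. □

Put $\delta_1=\delta/(1-e^{-\eta})\le2\delta/\eta$.

**Lemma 2.** *Let $P^1,P^0$ be the transcript laws for two inputs of one user, all other inputs being fixed. Suppose $P^1(A)\le e^\varepsilon P^0(A)+\delta$ for all $A$, where $0\le\varepsilon<\infty$. Under either input, the part of her walk used in Lemma 1 reaches odds $e^{\varepsilon+\eta}$ with probability at most $\delta_1$. If the inequality holds with $P^1,P^0$ exchanged, the same bound holds for reaching odds $e^{-\varepsilon-\eta}$.*

*Proof.* Treat the other users as part of the coins, and call the event $E$. Applying (10) at the first visit gives $\Pr^1(E)=e^{\varepsilon+\eta}\Pr^0(E)$.

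By (10) again, the conditional probability of $E$ given the transcript is the same under both inputs. The privacy inequality extends to $[0,1]$-valued functions of the transcript, so

$$\Pr\nolimits^1(E)\le e^\varepsilon\Pr\nolimits^0(E)+\delta=e^{-\eta}\Pr\nolimits^1(E)+\delta.$$

Thus $\Pr^0(E)\le\Pr^1(E)\le\delta_1$. The other claim is symmetric. □

### A.2 Proof of Theorem 1

*Proof.* Changing $x$ to $\bot$ affects only the copy of ERR for $x$, so consider one item. Let $P_q$ be the law under a uniformly random dataset with count $q$. Let $K_q$ be the average of the product in (10) over these datasets, evaluated at the positions after round $t$.

The transcript so far has $P_q$-probability $K_q$ times a factor independent of $q$. Moreover, $K_q$ is symmetric in the positions. Applying (10) to a single round of $\mathrm{RR}(\hat g_t,\hat h_t)$ therefore shows that $f_t(q)$ is also $K_q$ times a factor independent of $q$. Hence

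$$\frac{\sum_jf_t(j)}{(n+1)f_t(c)}=\frac{\sum_jK_j}{(n+1)K_c}$$

is the likelihood ratio of the transcript under the uniform mixture of the $P_j$ against $P_c$. Under $P_c$ it is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $1/\delta$ with probability at most $\delta$.

ERR treats the users symmetrically. So on every dataset with count $c$, with probability at least $1-\delta$, the count $c$ lies in every $S_t$. On that event, all final odds lie in $[e^{-h(c)},e^{g(c)}]$.

By (10), the ratio of the probabilities of a transcript under $X$ and $X'$ equals the final odds of the user on whom they differ. Applying the preceding statement under $X$ gives the first inequality of (3). Applying it under $X'$ gives the second. □

## B Utility Analysis

### B.1 Proof of Theorem 2

*Proof.* An exchangeable law is a mixture of uniform laws with fixed counts, so it suffices to work under $P_c$. Run $\Pi$ and ERR on the same walks, using Lemma 1. Let $\mathcal W_t$ be the segments read by ERR in its first $t$ rounds.

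Say that $\Pi$ *escapes* in round $t$ if, in that round, its part of some walk reaches an endpoint of $J_t$ other than $0$ or $1$. The intervals $J_t$ increase with $t$. So, until it escapes, $\Pi$ uses in its first $t$ rounds only initial segments of $\mathcal W_t$.

The map $\Phi$ samples $\mathcal W_r$ from its conditional law given $T$, which does not depend on $X$ by (10). It runs $\Pi$ on these segments and returns an arbitrary value upon an escape. The distance in (6) is at most the probability of an escape.

Fix a user $i$ and a count $q$. Let $B_t$ be the event that:

- there is no escape before round $t$;
- walk $i$ escapes at the upper endpoint in round $t$;
- $q\in S_t$ and $g'(q)\le\hat g_t$.

The $B_t$ are disjoint. Let $B$ be their union. By the definition of $\hat g_t$, every first escape at an upper endpoint belongs to such an event $B$ for some $(i,q)$.

Let $P^{j,e}$ be the law when $X_i=e$ and the other inputs are uniformly random with count $j$. On $B$, the budget $g'(q)$ is finite and $\Pi$'s part of walk $i$ reaches odds $e^{g'(q)}$. For $j\in\{q-1,q\}$ we have $g'(q)\ge g(j+1)+\eta$. Lemma 2 gives

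$$P^{q-1,e}(B)\le\delta_1,\qquad P^{q,e}(B)\le\delta_1. \tag{11}$$

Here and below, terms with $j\notin\{0,\dots,n-1\}$ are zero.

It remains to transfer (11) from the plausible count $q$ to the true count $c$. The event $B_t$ is determined by the coins of $\Pi$, by $\mathcal W_{t-1}$, and by the whole of walk $i$. Let $\omega$ record these. By (10),

$$P^{j,e}(\omega)=w_e(\omega)\,A_j,$$

where $w_e$ does not depend on $j$. Here $A_j$ is the average of $\prod_{l\ne i}\theta_l^{X_l}(1-\theta_l)^{1-X_l}$ over inputs of count $j$, evaluated at ERR's positions after round $t-1$.

Let $\theta$ be the position of user $i$ at that time. The quantities of A.2 satisfy

$$K_j=\frac jn\,\theta A_{j-1}+\frac{n-j}{n}\,(1-\theta)A_j .$$

Therefore $K_q\le A_{q-1}+A_q$ and $\sum_jK_j\ge\frac1n\sum_jA_j$. The condition $q\in S_t$ says that $K_q>\delta'\sum_jK_j/(n+1)$. This also holds for $t=1$, when all $K_j$ are equal. So on $B_t$, for every $j$,

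$$A_j\le\frac{n(n+1)}{\delta'}\,(A_{q-1}+A_q).$$

Multiply by $w_e(\omega)$ and sum over $\omega\in B_t$ and over $t$. With (11), this gives $P^{j,e}(B)\le2n(n+1)\delta_1/\delta'$ for all $j$ and $e$. The law $P_c$ is a mixture of $P^{c-1,1}$ and $P^{c,0}$, so it obeys the same bound.

Lower endpoints are handled identically, using $h'(q)\ge h(j)+\eta$ for $j\in\{q-1,q\}$. Summing over $i$, $q$ and the two endpoints bounds the escape probability by $4n^2(n+1)^2\delta_1/\delta'$. This implies (6). □

### B.2 Proof of Theorem 3

*Proof.* Put $\rho=e^{-H-\eta}$.

*Step 1: other users become copies of $\bot$.* If $\rho=0$, skip this step. For each holder of a sensitive item $z\ne x$, apply Lemma 1 to her inputs $z$ and $\bot$. Let $u$ be the position with odds $\rho$. Modify her walk so that it follows $W_1$ until it hits $u$ and follows the transitions of $W_0$ afterwards. By Lemma 2, these modifications together change the transcript law on each dataset by at most $n\delta_1$.

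A path that visits $u$ has modified probability $\rho$ times its $W_0$-probability, and every $W_0$-path visits $u$. So the modified law is a mixture that gives weight $\rho$ to $W_0$. Thus, independently with probability $\rho$, the user behaves exactly as a holder of $\bot$. Otherwise she follows another strategy, and we call her *residual*. The number of non-residual users has the law of $M$, which does not depend on $c$.

*Step 2: a one-item protocol.* For each possible value $N$ of $M$, define an $r$-round protocol $\Pi_N$ on $N$ users. The collector samples the residual users' items from their conditional law given $M=N$. It publicly assigns them and the $N$ real users to the $n$ slots of $\Pi$ uniformly at random. It then plays the residual users itself. With $c$ holders of $x$, the resulting transcript of $\Pi$ has the law of the modified protocol on $X^{(c)}$, conditioned on $M=N$.

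*Step 3: privacy of $\Pi_N$.* The least additive term in an inequality $P(A)\le e^\varepsilon P'(A)+\delta$ is $\mathbb E_P(1-e^\varepsilon P'/P)_+$. For neighbouring inputs of a local protocol, $P'/P$ is the likelihood ratio of one user's messages. It is the same function of her slot and the transcript in $\Pi$, in the modified protocol, and in $\Pi_N$.

Consider the presence inequality at a count $1\le c\le m$, and tag a random holder of $x$ in $X^{(c)}$. The expectation above is at most $\delta$ in $\Pi$ and at most $\delta+n\delta_1$ after the modification. Conditioned on $M=N$, it is at most

$$\delta_N=(n+1)\delta_1/\Pr(M=N).$$

The random assignment makes all users of $\Pi_N$ alike, so this bound holds for each of them on every dataset with count $c$. Tagging a true holder of $\bot$ gives the absence inequality at counts $c\le m-1$. Hence $\Pi_N$ is FLDP with additive term $\delta_N$, if all remaining budgets are taken to be infinite.

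Apply Theorem 2 to each $\Pi_N$. The total error is at most

$$n\delta_1+\sum_N\Pr(M=N)\,\frac{8(n+1)^4\delta_N}{\eta\delta'}\le\frac{9(n+1)^6\delta_1}{\eta\delta'}\le\frac{18(n+1)^6\delta}{\eta^2\delta'}.\qquad\square$$

### B.3 One Step of the Recursion

We use two classical facts about a sum $Y$ of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2$; see [16]. First, if $\mu$ is an integer, then it is the mode (Darroch's rule). Second, with $\phi$ the standard normal density and $C$ an absolute constant,

$$\max_y\big|\sigma\Pr(Y=y)-\phi((y-\mu)/\sigma)\big|\le C/\sigma. \tag{12}$$

**Lemma 3.** *Apply test (5) to randomized response with fixed budgets on at most $n$ users, with true count $c$. Suppose $\ln n=o(L)$ and $L=o(\sigma^2)$. For fixed $\xi\in(0,1)$, with probability $1-O(n^{-4})$, the least passing count $\ell$ satisfies*

$$\big(c-(1+\xi)\sqrt{2LV}\big)_+\le\ell\le\big(c-(1-\xi)\sqrt{2LV}\big)_+ .$$

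*Proof.* For a sum $Y$ of at most $n$ Bernoulli variables, put $\psi(t)=\ln\mathbb E e^{t(Y-\mu)}$. Since $|\psi'''|\le\psi''$, we have $e^{-|t|}\sigma^2\le\psi''(t)\le e^{|t|}\sigma^2$.

Let $y$ be an integer with $|y-\mu|=o(\sigma^2)$. The equation $\psi'(t)=y-\mu$ has a solution $t=(1+o(1))(y-\mu)/\sigma^2$. The law tilted by $t$ is a Bernoulli sum with mean $y$, so it gives $y$ probability at least $1/(n+1)$. Undoing the tilt yields

$$\Pr(Y=y)\ge\frac1{n+1}\exp\Big(-(1+o(1))\frac{(y-\mu)^2}{2\sigma^2}\Big). \tag{13}$$

For $y\ge\mu$ in the same range, Bernstein's inequality gives

$$\Pr(Y\ge y)\le\exp\Big(-(1-o(1))\frac{(y-\mu)^2}{2\sigma^2}\Big). \tag{14}$$

Let $\mu_q,\sigma_q^2$ be the mean and variance of $R$ under count $q$. By Bernstein's inequality, $|R-\mu_c|\le4\sigma\sqrt{\ln n}$ with probability $1-O(n^{-4})$. Assume this. If $0\le c-q=O(\sqrt{LV})$, then

$$|\sigma_q^2-\sigma^2|\le(c-q)(a-b)=o(\sigma^2),\qquad \frac{R-\mu_q}{\sigma}=\frac{c-q}{\sqrt V}+o(\sqrt L).$$

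For $q=\lfloor(c-(1-\xi)\sqrt{2LV})_+\rfloor$, inequality (13) gives $f(q)\ge e^{-((1-\xi)^2+o(1))L}>\delta$. So this count passes.

Now let $q_0=\lfloor c-(1+\xi)\sqrt{2LV}\rfloor$ and suppose $q_0\ge0$. The law of $R$ is stochastically increasing in the count. So (14), applied at $q_0$, gives $f(q)\le e^{-((1+\xi)^2-o(1))L}$ for all $q\le q_0$. By (13), $f(c)\ge n^{-O(1)}=e^{-o(L)}$. Hence all these counts fail. □

### B.4 Proof of Theorem 4

*Proof.* For a nondecreasing policy, round $t$ of ERR uses the level $\ell_t=\max_{t'\le t}\min S_{t'}$. The walks define reports at all levels simultaneously. By a union bound, Lemma 3 holds at all relevant levels with probability $1-O(n^{-3})$.

*(a)* Let $s^-$ and $s^+$ be the values of $s_r$ for $\kappa=1+\xi$ and $\kappa=1-\xi$, respectively. Since $V$ is nonincreasing, Lemma 3 and induction on $t$ give $s^-\le\ell_r\le s^+$ on the event above.

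Let $Z_s$ be the unclipped estimate at level $s$. A user's reports at successive levels form a Markov chain. By (10), the law of an earlier report given a later one does not depend on her input. So the conditional expectation of her earlier unbiased estimate is an unbiased estimate based on the later report. A binary report has only one such estimate. Hence $(Z_s)$ is a martingale when read from high levels to low levels. Doob's inequality gives

$$\mathbb E\max_{s^-\le s\le s^+}(Z_s-Z_{s^+})^2\le4\big(V(s^-)-V(s^+)\big).$$

The exceptional event contributes $O(1/n)$ to the MSE of the clipped estimate. The triangle inequality in $L^2$ gives (8), and the Cauchy–Schwarz inequality gives the constant $5$.

*(b)* Let $s_t$ be given by (7) with the stated $\kappa$, and write $\mathcal V=V(s_r)$. Apply Theorem 3 with $\eta=n^{-2}$ and $\delta'=n^{12}\delta$. At counts $s<m$, use the policy

$$g'(s)=g(s+1)+\eta,\qquad h'(s)=h(s+1)+\eta.$$

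The simulation error is $o(1)$, and $\ln(1/\delta')=(1-o(1))L$. By (9) and $n-c\ge n/2$, we have $M-c\ge(\varphi-o(1))(n-c)$ with probability $1-o(1)$. Fix such an $M$.

Consider a level $s$ with $s+1\le\max\{1,s_r\}$, so that $s<m$, and a count $c'$ in the window. Compare this level of the simulating protocol with level $s+1$ of the original policy at count $c$.

- Adding $\eta$ changes $\sigma^2$ and $V$ by factors $1+o(1)$, because all budgets are at least $1/n$.
- Replacing $n$ by $M$ multiplies both by a factor in $[\varphi-o(1),1]$.
- Replacing $c$ by $c'$ changes $\sigma^2$ by at most $|c'-c|(a-b)=O(\sigma(s+1))$, which is negligible.

So Lemma 3 applies at this level, with estimator variance at least $(\varphi-o(1))V(s+1)$.

We claim that, with probability $1-o(1)$, $\ell_t+1\le\max\{1,s_t\}$ for all $t\le r$. This holds for $t=1$. Suppose it holds for some $t<r$. We have $V(1)=V(0)$ and $c'\le c+K\sqrt{V(s_t)}$. So Lemma 3 bounds the least passing count by

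$$\Big(c+K\sqrt{V(s_t)}-(\sqrt\varphi-o(1))\sqrt{2LV(s_t)}\Big)_+ .$$

Since $\kappa<\sqrt\varphi$, $L\to\infty$ and $V(s_t)\ge1$, this is at most $\max\{1,s_{t+1}\}-1$ for large $n$. The claim follows.

By (10), the simulating protocol can therefore itself be simulated, with error $o(1)$, from one round of randomized response at its level $\max\{1,s_r\}-1$. In that experiment, $R$ is sufficient for $c'$.

Draw $c'$ uniformly from the window. Centre $c'$ and its empirical estimate at $c$, divide both by $\sqrt{\mathcal V}$, and spread each uniformly over its lattice cell. By (12), the resulting pair is within $o(1)$ in total variation of $(U,U+\tau G)$. Here $U$ is uniform on an interval of length $K$, $G$ is an independent standard normal variable, and $\varphi-o(1)\le\tau^2\le1+o(1)$.

Estimators may be clipped to the window, so the rescaled loss is bounded and the total variation errors cost $o(1)$. The Bayes risk for estimating $U$ from $U+\tau G$ tends to $\tau^2$ as $K\to\infty$, uniformly in this range of $\tau$. Choosing $K$ large proves (b). □

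### B.5 Proof of Corollary 1

*Proof.* Take $\kappa$ close to $1$, and note that $\Delta\to\infty$. In case 1, $s_r=0$. In case 2, $s_2=(1-o(1))c$. In case 3, the first alternative gives $s_2<c_0$, so the recursion stays at variance $V(0)$ forever. The second alternative gives $s_2\ge c_0$. In each case $\mathcal V_r$ has no jump at $1$, and Theorem 4 applies. □

### B.6 Proof of Corollary 2

*Proof.* Let $c=\lfloor n/3\rfloor$ and $d_j=4^{-j}c$. For $1\le j\le r$, give the counts in $[c-d_{j-1},\,c-d_j)$ the symmetric budget $\varepsilon_j$ defined by

$$\frac{n}{4\sinh^2(\varepsilon_j/2)}=\frac{d_j^2}{8L}.$$

Give all larger counts the budget $1$. Each $\varepsilon_j$ is $\Theta(\ln n/\sqrt n)$, the policy is nondecreasing, and (R) holds.

Fix $\kappa\in(1/2,2)$. If $s_j$ lies in the $j$-th band, then $s_{j+1}=\lceil c-\kappa d_j/2\rceil$ lies in the next band, or has budget $1$ when $j=r$. Hence $\mathcal V_r(\kappa)=\Theta(n^2/\ln^2n)$ and $\mathcal V_{r+1}(\kappa)=\Theta(n)$.

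Theorem 4(b) gives the lower bound on a window of length $O(n/\ln n)=o(d_r)$. For every count in this window, the recursion visits the same bands. Theorem 4(a) then gives the upper bound throughout the window. □
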